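\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\tb}{\tilde{\mathbf{b}}}
\newcommand{\vecone}{\mathbf{1}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Short Proof of the Convergence Bound for Multi-Consensus Decentralized Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the finite-time bound of Ren, Michelusi and Larsson for \textit{multi-consensus decentralized gradient descent} (mcDGD), with the same constants and stepsize range. Under their stepsize rule, every iteration is a convex combination of a pure mixing step and one fixed gradient step on the complete graph. The first step does not increase the distance to a certain convex set around the optimum, and the second contracts it. Convexity of the distance then gives the bound. This scalar argument replaces the analysis of a time-varying system of coupled errors, and it also yields a faster rate and a lower error floor. The optimality of spreading the consensus rounds evenly follows from one algebraic identity.
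\end{abstract}

\begin{IEEEkeywords}
Decentralized optimization, multiple consensus rounds, Lyapunov function, resource allocation
\end{IEEEkeywords}

\section{Introduction}

Decentralized gradient descent (DGD) minimizes an average of objectives held by different agents, each of which mixes its estimate with those of its neighbors and moves against its own gradient~\cite{nedic}. In multi-consensus DGD (mcDGD), the mixing is repeated several times per gradient evaluation. Deciding how many repetitions to pay for calls for an error bound that holds for every schedule.

Ren, Michelusi and Larsson~\cite[Prop.~1]{ren} proved such a bound for stepsizes proportional to the current spectral gap, and showed that an even schedule minimizes it~\cite[Prop.~2]{ren}. Their proof derives a time-varying $2\times2$ system of inequalities for the optimization and consensus errors. It majorizes this system by a comparison sequence, shifts that sequence by its equilibrium, and diagonalizes all the system matrices simultaneously to evaluate their product. We know of no other proof of the bound.

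Related methods have been analyzed in several ways. Reference~\cite{berahas} studied prescribed consensus schedules for strongly convex local objectives. Reference~\cite{cky} weakened this assumption for the diffusion variant, using products of $2\times2$ matrices. For ordinary DGD, \cite{yuan} views the iteration as gradient descent on a penalized objective, and \cite{larsson} views it as a contraction toward a fixed point. In mcDGD, both the penalty and the fixed point move with the number of rounds.

In this paper, we reduce the problem to a single step on the complete graph, where the previous disagreement is averaged out and no coupled system is needed. The reduction uses the decomposition of a mixing matrix into exact averaging and a matrix of norm at most one, which Rozenman and Vadhan used for expander graphs~\cite{rv}. We measure progress by the distance to a product of two balls. Choi and Kim~\cite[Thm.~4.1]{ck} showed that a set of this shape, taken large enough to contain the initial point, is invariant under DGD. Our radii are the equilibrium values from~\cite{ren}, and our estimate of the network average is the standard one, also found in~\cite{ren,ck}.

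\textbf{Contributions:} We provide 1) a proof of the bound of~\cite{ren} from one time-independent estimate and convexity, with no vector recursion, comparison sequence or matrix product; and 2) a calculus-free version of the exchange argument for the optimal schedule. The $2\times2$ matrix of~\cite{ren} serves only to express our constants in the original form. Sharper constants and more general stepsizes follow from the same proof.

\section{Multi-consensus DGD}

\subsection{System Model}

Each of $N\ge2$ agents holds a function $f_n:\mathbb{R}^M\to\mathbb{R}$. Together they seek the minimizer $x^\star$ of
\[
F(x):=\frac1N\sum_{n=1}^N f_n(x).
\]
The local estimates $x_1,\dots,x_N$ form the rows of $\bx\in\mathbb{R}^{N\times M}$, and $\nabla f(\bx)$ has rows $\nabla f_n(x_n)$. One consensus round multiplies $\bx$ by a weight matrix $W\in\mathbb{R}^{N\times N}$. Exact averaging corresponds to the orthogonal projection $P:=\vecone\vecone^\top/N$.

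\subsection{Multi-consensus DGD}

With $k_t$ rounds at iteration $t$, the update is
\begin{equation}\label{eq:update}
\bx_{t+1}=W^{k_t}\bx_t-\eta_t\nabla f(\bx_t).
\end{equation}
Let $r_t:=\|W^{k_t}-P\|_2$. With $L$ and $\mu$ as in Assumption~\ref{ass:f} below, the stepsize rule of~\cite{ren} is
\begin{equation}\label{eq:step}
\eta_t=\kappa(1-r_t),\qquad 0<\kappa<\frac{\mu}{L(L+\mu)}.
\end{equation}

\subsection{Notation and assumptions}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, $\|\bx\|_N:=\|\bx\|/\sqrt N$, and $a_+:=\max\{a,0\}$. The average of the rows of $\bx$ is $\bar x$.

\begin{assumption}\label{ass:W}
$W=W^\top$, $W\vecone=\vecone$, and $\nu:=\|W-P\|_2<1$.
\end{assumption}

This is the eigenvalue condition $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N>-1$ under which~\cite{ren} works. It gives $WP=PW=P$ and $r_t=\nu^{k_t}$.

\begin{assumption}\label{ass:f}
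Every $\nabla f_n$ is $L$-Lipschitz, and $F$ is $\mu$-strongly convex.
\end{assumption}

Reference~\cite{ren} also assumes that each $f_n$ is convex, which we will not need. Since $W\vecone=\vecone$, we may translate coordinates, and from now on $x^\star=0$.

The only outside fact we use is the classical estimate for centralized gradient descent (see, e.g., \cite[Eq.~(28)]{larsson}): if $0<\kappa\le2/(L+\mu)$, then\footnote{For $M=1$, this follows from $F'(z)/z\in[\mu,L]$. In general, put $h=\nabla F(z)-\mu z$. Then $\langle h,z\rangle\ge0$, and co-coercivity of the gradient of $F-\frac\mu2\|\cdot\|^2$ gives $\|h\|^2\le(L-\mu)\langle h,z\rangle$ \cite[Thm.~2.1.5]{nesterov}. Hence $\|(1-\kappa\mu)z-\kappa h\|^2\le(1-\kappa\mu)^2\|z\|^2-\kappa(2-\kappa(L+\mu))\langle h,z\rangle$.}
\begin{equation}\label{eq:gd}
\|z-\kappa\nabla F(z)\|\le(1-\kappa\mu)\|z\|,\qquad z\in\mathbb{R}^M.
\end{equation}
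It applies here because \eqref{eq:step} and $\mu\le L$ give $\kappa<1/(L+\mu)$.

\section{Convergence Analysis of mcDGD}

The optimization and consensus errors of a state $\bx$ are
\[
E(\bx):=\|P\bx\|_N,\qquad D(\bx):=\|(I-P)\bx\|_N.
\]
The vector $\by_t:=[E(\bx_t),D(\bx_t)]^\top$ has norm $\|\bx_t\|_N$. Put $\alpha:=1-\kappa\mu>0$, $\beta:=\kappa L$, $C_\kappa:=\kappa\|\nabla f(0)\|_N$, and
\begin{equation}\label{eq:v}
\bv=\begin{bmatrix}v_1\\v_2\end{bmatrix}
:=\frac{C_\kappa}{\mu-\kappa L(L+\mu)}\begin{bmatrix}L\\\mu\end{bmatrix}.
\end{equation}
These nonnegative numbers satisfy $\mu v_1=Lv_2$ and $v_2=C_\kappa+\beta(v_1+v_2)$, so
\begin{equation}\label{eq:radii}
\alpha v_1+\beta v_2=v_1,\qquad C_\kappa+\beta\|\bv\|\le v_2.
\end{equation}

Let $V(\bx)$ be the $\|\cdot\|_N$-distance from $\bx$ to the set
\[
\mathcal S:=\{\bx: E(\bx)\le v_1,\ D(\bx)\le v_2\}.
\]
This set is a product of two balls in orthogonal subspaces. Hence $V$ is convex, and
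\begin{equation}\label{eq:V}
V(\bx)^2=(E(\bx)-v_1)_+^2+(D(\bx)-v_2)_+^2.
\end{equation}
All points of $\mathcal S$ have norm at most $\|\bv\|$, so
\begin{equation}\label{eq:normV}
\|\bx\|_N\le\|\bv\|+V(\bx).
\end{equation}

We first consider one step of DGD with exact averaging.

\begin{lemma}[Complete graph]\label{lem:G}
Let $G(\bx):=P\bx-\kappa\nabla f(\bx)$ and $q:=\sqrt{\alpha^2+2\beta^2}$. Then $V(G(\bx))\le qV(\bx)$ for all $\bx$.
\end{lemma}

\begin{proof}
Every row of $P\bx-\kappa P\nabla f(P\bx)$ equals $\bar x-\kappa\nabla F(\bar x)$. By smoothness, $PG(\bx)$ lies within $\beta D(\bx)$ of this matrix. Thus \eqref{eq:gd}, \eqref{eq:radii} and the Cauchy--Schwarz inequality give
\begin{align*}
E(G(\bx))&\le\alpha E(\bx)+\beta D(\bx)\\
&=v_1+\alpha(E(\bx)-v_1)+\beta(D(\bx)-v_2)\\
&\le v_1+\sqrt{\alpha^2+\beta^2}\,V(\bx).
\end{align*}
Only the gradient term contributes to the disagreement of $G(\bx)$. By smoothness, \eqref{eq:normV} and \eqref{eq:radii},
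\begin{align*}
D(G(\bx))&\le\kappa\|\nabla f(\bx)\|_N\\
&\le C_\kappa+\beta\|\bx\|_N\le v_2+\beta V(\bx).
\end{align*}
Insert the two estimates into \eqref{eq:V}.
\end{proof}

The bound of~\cite{ren} is stated in terms of
\[
B:=\begin{bmatrix}\kappa\mu&-\kappa L\\-\kappa L&1-\kappa L\end{bmatrix},
\qquad
\tb:=\begin{bmatrix}0\\C_\kappa\end{bmatrix}=B\bv,
\]
and the smaller eigenvalue $\xi_1$ of $B$. Since $B_{11}>0$ and $\det B=\kappa(\mu-\kappa L(L+\mu))>0$, we have $0<\xi_1\le\kappa\mu<1$.

\begin{proposition}[{Convergence bound~\cite[Prop.~1]{ren}}]\label{prop:bound}
Under Assumptions~\ref{ass:W}--\ref{ass:f} and the rule \eqref{eq:step}, for every initial state, schedule $\{k_t\}$ and horizon $T$,
\begin{align}
\|\by_T\|\le{}&\prod_{t=0}^{T-1}\bigl(1-(1-r_t)\xi_1\bigr)\,\|\by_0-B^{-1}\tb\|\nonumber\\
&+\frac{C_\kappa\sqrt{L^2+\mu^2}}{\mu-\kappa(\mu L+L^2)}.\label{eq:bound}
\end{align}
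\end{proposition}

\begin{proof}
Put $U_t:=P+(W^{k_t}-P)/r_t$, or $U_t:=P$ if $r_t=0$. Then $W^{k_t}=r_tU_t+(1-r_t)P$, so the update \eqref{eq:update} reads
\begin{equation}\label{eq:split}
\bx_{t+1}=r_t\,U_t\bx_t+(1-r_t)\,G(\bx_t).
\end{equation}
Since $PU_t=U_tP=P$ and $\|U_t-P\|_2\le1$, the matrix $U_t$ preserves $E$ and does not increase $D$. By \eqref{eq:V}, it does not increase $V$. Convexity of $V$ and Lemma~\ref{lem:G} now give
\[
V(\bx_{t+1})\le\bigl(r_t+(1-r_t)q\bigr)V(\bx_t),
\]
and therefore, by \eqref{eq:normV},
\begin{equation}\label{eq:sharp}
\|\by_T\|\le\prod_{t=0}^{T-1}\bigl(r_t+(1-r_t)q\bigr)\,V(\bx_0)+\|\bv\|.
\end{equation}

It remains to match the constants. The last term of \eqref{eq:bound} is $\|\bv\|$, and \eqref{eq:V} gives $V(\bx_0)\le\|\by_0-\bv\|$, where $\bv=B^{-1}\tb$. Finally, $1-\xi_1$ is the larger root of $\chi(s):=(s-\alpha)(s-\beta)-\beta^2$, the characteristic polynomial of $I-B$. From $2\beta^2=q^2-\alpha^2$ and $\alpha<q<\alpha+2\beta$ we get
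\[
2\chi(q)=(q-\alpha)(q-\alpha-2\beta)<0.
\]
Hence $q<1-\xi_1$, and \eqref{eq:sharp} implies \eqref{eq:bound}.
\end{proof}

Identity \eqref{eq:split} explains the stepsize rule: an iteration with spectral gap $1-r_t$ performs the fraction $1-r_t$ of a complete-graph step. It is also what removes the coupled system. In Lemma~\ref{lem:G}, we could bound each error separately by $V$ because the old disagreement survives only through the gradient. Applied directly to \eqref{eq:update}, the same estimates would give a factor near $\sqrt{1+r_t^2}$ for small $\kappa$, and so no contraction.

\begin{remark}[Sharper constants]\label{rem:sharp}
Bound \eqref{eq:sharp} has the rate $q$ in place of $1-\xi_1$. Its proof uses only \eqref{eq:gd}, $\alpha\ge0$, and nonnegative radii satisfying \eqref{eq:radii}. It therefore also holds with the smaller radii
\[
\bv=\frac{C_\kappa}{\mu-\kappa L\sqrt{L^2+\mu^2}}\begin{bmatrix}L\\\mu\end{bmatrix},
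\]
and on the larger range $0<\kappa<\mu/(L^2+\mu^2/2)$. On this range, $\kappa<1/L\le2/(L+\mu)$ and $q<1$, and the denominator is positive because $L\sqrt{L^2+\mu^2}\le L^2+\mu^2/2$.
\end{remark}

\begin{remark}[Other stepsizes]\label{rem:steps}
The proof works with any number in $[r_t,1]$ in place of $r_t$. If $0\le\eta_t\le\kappa(1-r_t)$, the choice $1-\eta_t/\kappa$ gives \eqref{eq:bound} with the product $\prod_t(1-\eta_t\xi_1/\kappa)$. Taking $\kappa=\max_{t<T}\eta_t/(1-r_t)$ covers all stepsizes with $0<\eta_t<(1-r_t)\mu/(L^2+L\mu)$. This includes the fixed stepsizes that~\cite{ren} defers to future work, although the same substitution could be made in the argument given there.
\end{remark}

\section{Optimizing the number of consensus rounds}

Suppose that a gradient update costs $c_{\mathrm{comp}}$, a consensus round costs $c_{\mathrm{comm}}>0$, and the budget is $R$. For a fixed horizon $T$, the budget pays for
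\[
K:=\left\lfloor\frac{R-Tc_{\mathrm{comp}}}{c_{\mathrm{comm}}}\right\rfloor
\]
rounds. Write $p(k):=1-\xi_1+\xi_1\nu^k$. Minimizing \eqref{eq:bound} over positive integers $k_t$ amounts to solving
\begin{equation}\label{eq:alloc}
\min\ \prod_{t=0}^{T-1}p(k_t)\qquad\text{subject to}\qquad\sum_{t=0}^{T-1}k_t\le K.
\end{equation}
We assume $K\ge T$, so that the problem is feasible. As in the proof in~\cite{ren}, we take $\nu>0$; for $\nu=0$, all feasible schedules tie.

\begin{proposition}[{Even allocation~\cite[Prop.~2]{ren}}]
Every solution of \eqref{eq:alloc} uses all $K$ rounds and has $k_t\in\{\bar k,\bar k+1\}$ for all $t$, where
\[
\bar k=\left\lfloor\frac KT\right\rfloor=\left\lfloor\frac{R/T-c_{\mathrm{comp}}}{c_{\mathrm{comm}}}\right\rfloor.
\]
\end{proposition}

\begin{proof}
All rounds are used because $p$ is positive and strictly decreasing. If $i\ge j+2$, then
\begin{multline*}
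p(i)p(j)-p(i-1)p(j+1)\\
=\xi_1(1-\xi_1)(1-\nu)(\nu^j-\nu^{i-1})>0.
\end{multline*}
So the entries of a solution differ by at most one, and their mean is $K/T$.
\end{proof}

The proof is unchanged if $k_t=0$ is allowed. Replacing $\xi_1$ by $1-q$ shows that the same schedules minimize \eqref{eq:sharp}.

\section{Numerical Example}

To compare the constants, take $\mu=3$, $L=4$ and $\kappa=0.1$. Bound \eqref{eq:bound} has $1-\xi_1=(11+\sqrt{73})/20\approx0.977$ and error floor $25C_\kappa$. Remark~\ref{rem:sharp} gives $q=0.9$ and error floor $5C_\kappa$. It also extends the admissible range from $\kappa<3/28$ to $\kappa<6/41$. The gain is large here because $\kappa$ is near the end of the range \eqref{eq:step}. As $\kappa\to0$, the two rates and the two floors agree to first order.

\section{Conclusion and Future Work}

The convergence bound of~\cite{ren} follows from one estimate on the complete graph and the convexity of a distance function. The network and the schedule affect the estimate only through the weights in \eqref{eq:split}. The proof makes no use of convexity of the local objectives, and its stepsizes are of order $\mu/L^2$. A natural next question is whether local convexity lets the same splitting reach $\kappa$ of order $1/L$.

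\end{document}
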